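\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathrsfs}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{ex}{Example}
\newtheorem{Q}{Question}

\newcommand{\sD}{\mathscr{D}}
\newcommand{\bE}{\bar{\mathscr{E}}}

\begin{document}

\title[Linearizable Codimension One Reductions]{An Elementary Approach to Linearizable Codimension One Reductions of Contact Sub-connections}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give short proofs of the two main theorems in Klotz's thesis on cascade feedback linearization. They concern smooth codimension one reductions of a contact sub-connection with a one-dimensional symmetry group. We show, directly from the definition, that such a reduction is locally linearizable by time-dependent static feedback exactly when the right side of its group equation is a total derivative plus a function $a(t,z_0)$ with $\partial a/\partial z_0\neq0$. Klotz's Euler operator obstruction and his explicit class of linearizable reductions then follow from one telescoping sum each. The second result needs a nondegeneracy condition, tacit in the thesis, which we determine exactly. The characterization also extends to abelian groups of any dimension.
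\end{abstract}

\maketitle

\tableofcontents

\section{Brief Background on Cascade Linearization}

\subsection{Introduction}
When can the trajectories of a nonlinear control system be written down without integrating anything? For systems with symmetry, one answer is the cascade feedback linearization of Vassiliou \cite{VassiliouCascade}, which Clelland, Klotz, and Vassiliou \cite{CKV} developed into a method for constructing dynamic feedback linearizations. One first linearizes the quotient by the symmetry group $G$. This presents the system as several chains of integrators together with an equation on $G$. One then prescribes some of the chains as functions of time and asks whether the remaining system, called a reduction, is linearizable.

Klotz's thesis \cite{Klotz} has two main theorems about this last step, both for the case in which $\dim G=1$ and a single chain remains. Theorem 17 of \cite{Klotz} is a necessary condition in terms of a truncated Euler operator. Theorem 18 gives an explicit class of systems with linearizable reductions. We reprove them as Theorems \ref{necessity} and \ref{sufficiency}. As in \cite{Klotz}, everything is smooth and local. The second theorem has to be read with the standing assumptions of \cite{Klotz}, complete nonintegrability and constant ranks, applied to the reduction. Without some such assumption it is false (Remark \ref{needed}). Our version includes that reading and identifies precisely the points at which linearization is possible.

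The idea is that the linearizing output can be chosen so that the group acts on it by translation. Differentiating this output once then gives a normal form for the group equation. The only tools are the chain rule and the inverse function theorem.

The remainder of Section 1 contains definitions and a discussion of earlier work. Section 2 proves the normal form. Section 3 deduces the two theorems and then, as a supplement, treats abelian groups.

\subsection{Contact Sub-connections and Their Reductions}
We shrink neighborhoods whenever convenient. Let $J^\kappa$ have coordinates $t$ and $z^j_k$, where $1\leq j\leq m$, $0\leq k\leq\sigma_j$, and each $\sigma_j\geq1$. Let $\epsilon$ be an additive coordinate on a one-dimensional Lie group $G$.

\begin{defn}
The \textbf{contact sub-connection} $\gamma^G$ determined by a function $p$ on $J^\kappa$ is the control system
\[
\dot z^j_k=z^j_{k+1}\quad(0\leq k<\sigma_j),\qquad \dot\epsilon=p .
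\]
Fix an index $i$ and functions $f_j(t)$ for $j\neq i$, and let a bar denote the substitution $z^j_k=f_j^{(k)}(t)$ for all $j\neq i$. Write $n=\sigma_i$ and $z_k=z^i_k$. The \textbf{codimension one partial contact curve reduction} $\bar\gamma^G$ is the system
\begin{equation}\label{reduction}
\dot z_k=z_{k+1}\quad(0\leq k<n),\qquad \dot\epsilon=\bar p(t,z_0,\ldots,z_n),
\end{equation}
with states $z_0,\ldots,z_{n-1},\epsilon$ and control $z_n$.
\end{defn}

\begin{defn}\cite{Klotz}
The \textbf{truncated total derivative} and \textbf{truncated Euler operator} of the reduction are
\[
D=\partial_t+\sum_{k=0}^{n-1}z_{k+1}\partial_{z_k},\qquad
\bE(g)=\sum_{k=0}^n(-1)^kD^k\left(\frac{\partial g}{\partial z_k}\right).
\]
The operator on $J^\kappa$ given by the same formula as $D$ is denoted by $\sD_{t,i}$.
\end{defn}

In \cite{Klotz}, $D$ and $\bE$ are written $\bar{\sD}_t$ and $\bE_{\sigma_i}$. The distribution that represents (\ref{reduction}) is spanned by $\partial_{z_n}$ and
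\[
X=D+\bar p\,\partial_\epsilon .
\]
Note that $[\partial_\epsilon,X]=0$. We call $g$ a \textbf{state function} if $\partial_{z_n}g=0$, so a state function may depend on $t$.

The following two systems from \cite{Klotz}, each with $m=2$ and $\sigma_1=\sigma_2=2$, will illustrate the results.

\begin{ex}\label{exp example}
$p=e^{z^1_1z^2_0}$.
\end{ex}

\begin{ex}\label{log example}
$p=\big(2(z^2_1)^2-z^2_1z^1_1-z^1_0\big)/\big(z^2_1z^1_0-2\big)$.
\end{ex}

\subsection{ESF Linearizable Reductions}
A system is extended static feedback linearizable if a change of coordinates $(t,x,u)\mapsto(t,\varphi(t,x),\psi(t,x,u))$ takes it to Brunovsk\'y normal form. With one control, that form is a single chain of integrators. For (\ref{reduction}) the definition therefore reads as follows.

\begin{defn}\label{ESFL}
The reduction $\bar\gamma^G$ is \textbf{extended static feedback linearizable} (ESFL) at a point if there is a chart $(t,w_0,\ldots,w_{n+1})$ near that point such that $w_0,\ldots,w_n$ are state functions and $Xw_k=w_{k+1}$ for $0\leq k\leq n$. We call this a \textbf{linearizing chart}.
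\end{defn}

The classical tests for feedback linearizability, due to Jakubczyk and Respondek \cite{JR} and Hunt, Su, and Meyer \cite{HSM}, require certain distributions to be involutive. The proofs in \cite[Sections 4.3--4.6]{Klotz} start from a related test, which combines the generalized Goursat normal form \cite{VassiliouGoursat} with a criterion from \cite{DTV}. The test is converted into partial differential equations for recursively defined functions $Q_k$. Necessity is then obtained by differentiating a truncated Poincar\'e--Cartan form, and sufficiency by solving the recursion and verifying the equations. We use none of these steps, nor any linearizability test, nor the Frobenius theorem. The later article \cite{KlotzDGA} also gives necessary conditions for abelian $G$. We have not had access to its text, so our comparison is with the thesis.

Several of our ingredients are familiar. Lemma \ref{order} is the usual relative degree computation; compare \cite[Chapter 4]{Isidori}. That symmetries of a Brunovsk\'y form come from transformations of its output goes back to Gardner, Shadwick, and Wilkens \cite{GSW}; see also Respondek \cite{Respondek}. The search for flat outputs compatible with a symmetry was proposed by Martin, Murray, and Rouchon \cite{MMR}. System (\ref{reduction}) is a time-dependent strict feedforward system, and explicit linearizations of autonomous feedforward systems were found by Krstic \cite{Krstic}, Respondek and Tall \cite{RT}, and Tall \cite{Tall}. Two short identities from \cite{Klotz} are credited and reproved where they occur. No cited result is assumed in the proofs.

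\section{A Normal Form for ESFL Reductions}

\subsection{Counting Orders}
Each differentiation along a chain of integrators brings in one new variable. We record this in a form that applies both before and after linearization.

\begin{lem}\label{order}
Let $(t,x_0,\ldots,x_s)$ be a chart and $Y$ a vector field with $Yt=1$ and $Yx_k=x_{k+1}$ for $k<s$. Say that $g$ has order at most $k$ if it is a function of $(t,x_0,\ldots,x_k)$.
\begin{enumerate}
\item[(a)] If $g$ has order at most $k$ and $k+j\leq s$, then $Y^jg$ has order at most $k+j$, and $\partial(Y^jg)/\partial x_{k+j}=\partial g/\partial x_k$.
\item[(b)] If $j\leq s$ and $g,Yg,\ldots,Y^{j-1}g$ are independent of $x_s$, then $g$ has order at most $s-j$.
\end{enumerate}
\end{lem}

\begin{proof}
For (a), iterate the formula $Yg=g_t+x_1g_{x_0}+\cdots+x_{k+1}g_{x_k}$. For (b), induct on $j$, the case $j=0$ being trivial. By induction $g$ has order at most $s-j+1$, and then (a) gives $\partial g/\partial x_{s-j+1}=\partial(Y^{j-1}g)/\partial x_s=0$.
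\end{proof}

\subsection{The Normal Form}
Both main theorems will be read off from the next statement.

\begin{prop}\label{normal form}
The reduction (\ref{reduction}) is ESFL at a point if and only if, near that point,
\begin{equation}\label{split}
\bar p=DB+a,\qquad B=B(t,z_0,\ldots,z_{n-1}),\quad a=a(t,z_0),
\end{equation}
with $a_{z_0}\neq0$.
\end{prop}

\begin{proof}
Given such a decomposition, put
\[
w_0=\epsilon-B,\qquad w_{k+1}=D^ka\quad(0\leq k\leq n).
\]
Then $Xw_k=w_{k+1}$ for $0\leq k\leq n$. By Lemma \ref{order}(a) for $D$, the function $w_{k+1}$ depends only on $(t,z_0,\ldots,z_k)$, and its $z_k$-derivative is $a_{z_0}$. Hence $w_0,\ldots,w_n$ are state functions, and the Jacobian of $(t,w_1,\ldots,w_{n+1},w_0)$ with respect to $(t,z_0,\ldots,z_n,\epsilon)$ is triangular with nonzero diagonal. So $(t,w)$ is a linearizing chart.

Conversely, let $(t,w)$ be a linearizing chart. We apply Lemma \ref{order} to $X$ in this chart, with $s=n+1$. The vector fields $\partial_{z_n}$ and $\partial_\epsilon$ keep their original meaning.

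\textbf{Step 1: Count orders.} The field $\partial_{z_n}$ annihilates $t,w_0,\ldots,w_n$, so it is a nonvanishing multiple of $\partial_{w_{n+1}}$. Thus state functions are independent of $w_{n+1}$, while $\partial z_n/\partial w_{n+1}\neq0$. Since $\partial_\epsilon$ commutes with $X$ and with $\partial_{z_n}$, all of
\[
X^kz_0=z_k\quad(0\leq k<n),\qquad X^k(\partial_\epsilon w_0)=\partial_\epsilon w_k\quad(0\leq k\leq n)
\]
are state functions. Lemma \ref{order}(b) therefore gives
\[
z_0=\zeta(t,w_0,w_1),\qquad \partial_\epsilon w_0=\phi(t,w_0).
\]
By Lemma \ref{order}(a), each $z_k=X^kz_0$ with $k\leq n$ has order at most $k+1$, and $\partial z_k/\partial w_{k+1}=\zeta_{w_1}$. Taking $k=n$ shows that $\zeta_{w_1}\neq0$, so $(t,w_0,z_0,\ldots,z_n)$ is a chart. The nonvanishing field $\partial_\epsilon$ annihilates all of these coordinates except $w_0$. Hence $\phi\neq0$.

\textbf{Step 2: Normalize the output.} Choose $y(t,w_0)$ with $y_{w_0}=1/\phi$. It is a state function and $\partial_\epsilon y=1$, so $y=\epsilon-B(t,z_0,\ldots,z_{n-1})$ for some $B$. Set
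\[
a=\bar p-DB=Xy=y_t+w_1/\phi .
\]
Solving $z_0=\zeta(t,w_0,w_1)$ for $w_1$ expresses $a$ as a function of $(t,w_0,z_0)$, with $a_{z_0}=1/(\phi\,\zeta_{w_1})\neq0$. In these variables
\[
\phi\,a_{w_0}=\partial_\epsilon a=\partial_\epsilon(\bar p-DB)=0,
\]
so $a=a(t,z_0)$.
\end{proof}

\section{ESFL Reductions and the Truncated Euler Operator}

\subsection{Necessity for ESFL Reductions}
The truncated Euler operator recovers $a_{z_0}$ from any decomposition (\ref{split}). The cancellation is the classical one for total derivatives, carried out for truncated operators in \cite[Section 4.3]{Klotz}.

\begin{lem}\label{Euler}
For any $B(t,z_0,\ldots,z_{n-1})$ and $a(t,z_0)$, we have $\bE(DB+a)=a_{z_0}$.
\end{lem}

\begin{proof}
Write $B_k=\partial B/\partial z_k$ and $B_{-1}=0$, so that $\partial(DB)/\partial z_k=DB_k+B_{k-1}$. As $B_n=0$,
\[
\bE(DB)=\sum_{k=0}^n(-1)^k\big(D^{k+1}B_k+D^kB_{k-1}\big)=(-1)^nD^{n+1}B_n=0 .
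\]
By definition, $\bE(a)=a_{z_0}$.
\end{proof}

\begin{thm}[{\cite[Theorem 17]{Klotz}}]\label{necessity}
Let $\dim G=1$, and suppose that a codimension one reduction $\bar\gamma^G$ is ESFL at a point. Then, near that point, $\bE(\bar p)$ is a nonvanishing function of $t$ and $z_0$ alone.
\end{thm}

\begin{proof}
By Proposition \ref{normal form} and Lemma \ref{Euler}, $\bE(\bar p)=a_{z_0}(t,z_0)\neq0$.
\end{proof}

If $\bar\gamma^G$ is assumed to be ESFL only on a dense set, then the derivatives $\partial_{z_k}\bE(\bar p)$ with $k\geq1$ still vanish everywhere, by continuity.

In Example \ref{exp example}, take $i=1$ and $z^2_0=f(t)$. Then $\bE(\bar p)=-D(fe^{fz_1})$ has $z_2$-derivative $-f^2e^{fz_1}$, so the reduction is not ESFL at any point where $f\neq0$.

Proposition \ref{normal form} is strictly stronger than Theorem \ref{necessity}. The function $\bar p=z_0+z_n^2$ has $\bE(\bar p)=1$, but it is not affine in $z_n$ and so does not have the form (\ref{split}).

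\subsection{Sufficiency for ESFL Reductions}
For Klotz's class, integration by parts produces the decomposition (\ref{split}), and with it an explicit linearizing chart. Recall that the derived flag of a distribution $\mathcal V=\mathcal V^{(0)}$ is given by $\mathcal V^{(k+1)}=\mathcal V^{(k)}+[\mathcal V^{(k)},\mathcal V^{(k)}]$. A system is completely nonintegrable if the derived flag of its distribution reaches the whole tangent bundle.

\begin{thm}[{cf.\ \cite[Theorem 18]{Klotz}}]\label{sufficiency}
Let $\dim G=1$ and
\[
p=\sum_{l=0}^N\sD_{t,i}^lA_l,\qquad 0\leq N\leq\sigma_i,
\]
where the functions $A_l$ on $J^\kappa$ are independent of $t$ and of $z^i_1,\ldots,z^i_{\sigma_i}$. Let $\bar\gamma^G$ be any codimension one reduction that retains the $i$th chain.
\begin{enumerate}
\item The reduction is ESFL exactly at the points where
\[
\Delta(t,z_0):=\sum_{l=0}^N(-\partial_t)^l\,\frac{\partial\bar A_l}{\partial z_0}\neq0 .
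\]
\item If the reduction is completely nonintegrable, then it is ESFL on an open dense set. If, in addition, its derived flag has locally constant ranks, then it is ESFL at every point.
\end{enumerate}
\end{thm}

\begin{proof}
Let $L=\sum_{k<n}z_{k+1}\partial_{z_k}$. This operator commutes with $\partial_t$ and with the substitution denoted by the bar. Since the $A_l$ are independent of $t$, we have $p=\sum_lL^lA_l$, and so $\bar p=\sum_lL^l\bar A_l$, as observed in \cite[Section 4.6]{Klotz}. Because $D=L+\partial_t$, factoring a difference of powers gives
\[
L^l-(-\partial_t)^l=D\sum_{j=0}^{l-1}L^j(-\partial_t)^{l-1-j}.
\]
Hence $\bar p=DB+a$ with
\begin{equation}\label{explicit}
B=\sum_{l=1}^N\sum_{j=0}^{l-1}L^j(-\partial_t)^{l-1-j}\bar A_l,\qquad
a=\sum_{l=0}^N(-\partial_t)^l\bar A_l .
\end{equation}
Each $\bar A_l$ is a function of $(t,z_0)$, and $j\leq n-1$ in every term of $B$. So this is a decomposition (\ref{split}), and $\bE(\bar p)=a_{z_0}=\Delta$ by Lemma \ref{Euler}. Proposition \ref{normal form} linearizes the reduction where $\Delta\neq0$, and Theorem \ref{necessity} excludes all other points. This proves (1).

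For (2), use the chart $(t,z_0,\ldots,z_n,y)$ with $y=\epsilon-B$. In this chart the distribution is spanned by $\partial_{z_n}$ and $X=D+a\,\partial_y$, and
\[
[\partial_{z_k},X]=\partial_{z_{k-1}}\quad(1\leq k\leq n),\qquad [\partial_{z_0},X]=\Delta\,\partial_y .
\]
Thus the $n$th derived distribution is spanned by $X,\partial_{z_0},\ldots,\partial_{z_n}$ and has corank one. The next one adds $\Delta\,\partial_y$. Complete nonintegrability therefore prevents $\Delta$ from vanishing on a nonempty open set. If the ranks are locally constant, then the zero set of $\Delta$ is open, and hence empty.
\end{proof}

\begin{remark}\label{needed}
The last assertion of Theorem \ref{sufficiency} is Theorem 18 of \cite{Klotz}, with the standing assumptions of Sections 2.1 and 2.3 of that work applied to the reduction. A nondegeneracy condition cannot be omitted. For $i=1$ and $p=A_0=(z^2_1)^2$, every reduction has $\Delta=0$ and the first integral $\epsilon-\int\dot f_2^{\,2}\,dt$. The condition $\bE(\bar p)\neq0$ is absent from the statement in \cite{Klotz}, but it is imposed in the example that follows the proof there.
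\end{remark}

In Example \ref{log example}, take $i=1$ and $z^2_0=f(t)$. The theorem applies with
\[
A_0=\frac{2(z^2_1)^2-z^1_0}{z^2_1z^1_0-2},\qquad A_1=-\ln|z^2_1z^1_0-2| .
\]
Formula (\ref{explicit}) gives the linearizing output $w_0=\epsilon+\ln|\dot fz_0-2|$, together with
\[
a=\frac{2\dot f^2+(\ddot f-1)z_0}{\dot fz_0-2},\qquad
\Delta=-\frac{2(\dot f^3+\ddot f-1)}{(\dot fz_0-2)^2}.
\]
So the reduction is ESFL exactly where $\dot f^3+\ddot f\neq1$. This corrects the condition in \cite{Klotz}, which has $\dot f\ddot f^2$ in place of $\dot f^3$.

\subsection{Abelian Symmetry Groups}
The proofs of the two theorems are now complete. Question 2 of \cite{Klotz} asks about groups of higher dimension, and in the abelian case the same argument applies.

Let $G=\mathbb R^r$. In (\ref{reduction}), $\epsilon$ and $\bar p$ become column vectors, $X=D+\sum_b\bar p^{\,b}\partial_{\epsilon^b}$, and a linearizing chart has the form $(t,w_0,\ldots,w_{n+r})$. For a row vector $c(t)$ of length $r$, let $W_c$ be the matrix with rows $c,\dot c,\ldots,c^{(r-1)}$. Let $e_r=(0,\ldots,0,1)^T$.

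\begin{prop}\label{abelian}
A codimension one reduction with $G=\mathbb R^r$ is ESFL at a point if and only if, near that point,
\[
\bar p=DB+a\,W_c^{-1}e_r
\]
for some vector $B(t,z_0,\ldots,z_{n-1})$, some scalar $a(t,z_0)$ with $a_{z_0}\neq0$, and some $c(t)$ with $\det W_c\neq0$.
\end{prop}

\begin{proof}
Given such data, put $y=\epsilon-B$ and $w_k=X^k(cy)$. From $W_c\,Xy=ae_r$ we get $w_k=c^{(k)}y$ for $k<r$, and $w_r=c^{(r)}y+a$. Since $Xy$ depends only on $(t,z_0)$, the chain rule shows that $w_{r+k}$ is a function of $(t,y,z_0,\ldots,z_k)$ with $z_k$-derivative $a_{z_0}$, for $0\leq k\leq n$. The Jacobian with respect to $(t,y,z)$ is block triangular and invertible, so $(t,w)$ is a linearizing chart.

Conversely, take a linearizing chart. Step 1 of Proposition \ref{normal form}, with $s=n+r$, gives
\[
z_0=\zeta(t,w_0,\ldots,w_r),\qquad \zeta_{w_r}\neq0,\qquad \partial_{\epsilon^b}w_0=\phi_b(t,w_0),
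\]
and shows that $(t,w_0,\ldots,w_{r-1},z_0,\ldots,z_n)$ is a chart. Hence the matrix $(\partial_{\epsilon^b}w_k)_{k<r}$ is invertible, and we may assume $\phi_1\neq0$. Replace $w_0$ by $\int dw_0/\phi_1$ and the other $w_k$ by its successive $X$-derivatives. By Lemma \ref{order}(a) this is again a linearizing chart, so the preceding statements hold for it, now with $\phi_1=1$. Then
\[
\partial_{w_0}\phi_b=\partial_{\epsilon^1}\phi_b=\partial_{\epsilon^b}\phi_1=0 .
\]
Thus $c=(\phi_1,\ldots,\phi_r)$ depends only on $t$, and $\partial_{\epsilon^b}w_k=X^k\phi_b=c_b^{(k)}$. It follows that $W_c$ is invertible and that $y=W_c^{-1}(w_0,\ldots,w_{r-1})^T$ has the form $\epsilon-B(t,z_0,\ldots,z_{n-1})$. Applying $X$ to the equations $c^{(k)}y=w_k$ for $k<r$ gives
\[
W_c(\bar p-DB)=ae_r,\qquad a=w_r-c^{(r)}y .
\]
Solving $z_0=\zeta$ for $w_r$ makes $a$ a function of $(t,y,z_0)$ with $a_{z_0}\neq0$. Every $\partial_{\epsilon^b}$ annihilates $a$, so $a=a(t,z_0)$.
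\end{proof}

\subsection{Final Thoughts and Further Questions}
Propositions \ref{normal form} and \ref{abelian} give a local description of all ESFL codimension one reductions with abelian symmetry. Their proofs use the presence of a single control, which makes the group act on one output, and the commutativity of that action.

\begin{Q}
Is there a comparably explicit normal form when $G$ is not abelian, or when the reduction retains more than one chain?
\end{Q}

Our description concerns the reduced function $\bar p$, one choice of the $f_j$ at a time. It leaves open the following variant of Question 1 of \cite{Klotz}.

\begin{Q}
Which functions $p$ on $J^\kappa$ admit a decomposition (\ref{split}) for every choice of the $f_j$?
\end{Q}

\end{document}
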